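# On Attack Detectability for the Lifted System Model: A Short Proof using a Parity Relation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Prompted by the security of cyber-physical systems with multi-rate measurements, Sun, Cho and Hwang characterized vulnerability to stealthy attacks by three geometric conditions. We give a short, self-contained proof of their theorem. As in the original, the model is a noise-free, discrete-time, linear time-invariant system attacked from the zero state; its matrices are arbitrary. One direction superposes delayed copies of an attack with suitable signs, which treats all unstable eigenvalues together. The other uses one inclusion of kernels to obtain a stable difference equation from the residual to the safety-critical output. The proof also shows that, for a detectable attack mode, a sufficiently severe attack is revealed at most $n$ frames after its impact, where $n$ is the state dimension. The same argument gives the companion theorem on attack identification.

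*Key words:* Cyber-physical systems; Stealthy attacks; Output-nulling subspaces; Parity relations

## 1 Introduction

A model-based monitor protects a cyber-physical system (CPS) by comparing its measurements with their nominal values. An attacker who knows the model may keep this difference, the *residual*, small while driving the plant far from its nominal trajectory. It is therefore important to know for which systems a small residual guarantees a small impact.

Several versions of this question have been studied. In [2], undetectable attacks are related to the zero dynamics; in [3], dual-rate sampling is used against attacks that exploit unstable zeros; in [4], the impact of a stealthy attack is measured by an output-to-output $\ell_2$-gain; and in [5], vulnerability is characterized when the impact is the deviation of the whole state. Sun, Cho and Hwang [1, Theorem 1] allow the impact to be an arbitrary second output, as lifted multi-rate models require. Their proof is the only one of the full statement known to us. To construct attacks, it separates three cases according to the modulus of an eigenvalue and the position of a vector in a Jordan chain, and the last case needs an induction along a periodic policy. To bound the impact, it projects the state onto an output-nulling subspace, splits the input by least squares, and estimates a five-term expansion.

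A related question in observer theory is whether an *identically zero* output forces a second output to converge to zero. In continuous time, Hautus [6] showed that this is equivalent to the solvability of an equation in stable rational matrices, and Di Loreto and Ébérard [8] derived a test on invariant zeros using the Smith form. Valcher and Willems [7] treat the question with polynomial matrices. Darouach [9] obtains, for continuous-time state functionals, conditions analogous to (ii) and (iii) below, and characterizes strong functional observability by a kernel inclusion on a finite window. These works explain why a stable equation between the two outputs should exist, but we use none of their results.

In this paper, we prove [1, Theorem 1] in full from two elementary observations. First, a peak bound on the impact implies a bound on its sum over time. This follows from the textbook choice of signs which shows that a bounded-input bounded-output system has a summable impulse response [11]. Second, after one stable scalar polynomial in the shift is applied to the impact, the result vanishes whenever finitely many residuals vanish. It is therefore a linear function of those residuals, that is, we have a parity relation in the spirit of Chow and Willsky [10]. The first observation removes the case analysis of [1]. The second removes its projections and perturbation estimates, because only exactly zero residuals have to be examined. The theorems are due to [1] and the ingredients are classical; our contribution is the proof, together with the detection deadline that it yields.

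Section 2 fixes the model and the definitions, and Section 3 gives two lemmas. Sections 4 and 5 treat detection and identification. Section 6 contains an example, Section 7 concludes, and the appendices contain the proofs.

## 2 Problem Formulation

We first recall the model and the two properties studied in [1].

### 2.1 Lifted System Model

When the sampling pattern of a linear CPS repeats every $T$ steps, stacking the signals of each such frame gives a time-invariant model. For a fixed attack mode and without noise, the deviation from the nominal behavior obeys

$$
x_{k+1}=Ax_k+Ba_k,\qquad y_k=Cx_k+Da_k,\qquad z_k=Ex_k+Fa_k. \tag{1}
$$

Here $x_k\in\mathbb R^n$ is the state deviation, $a_k\in\mathbb R^m$ is the injected signal, $y_k$ is the residual, and $z_k$ is the safety-critical output. The matrices $B,D,F$ are denoted $B^a_{q^a},D^a_{q^a},F^a_{q^a}$ in [1]. All six matrices are real and otherwise arbitrary, and norms are Euclidean.

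A *solution* of (1) may start from any state. An *attack* is an input sequence applied from $x_0=0$. We extend all signals of an attack by zero to $k<0$, so that (1) holds for every $k\in\mathbb Z$.

### 2.2 Attack Detectability and Identifiability

**Definition 1** (Detectability [1]). The attack mode is *detectable* if there are $\delta,\epsilon>0$ such that every attack with $\|z_k\|\ge\delta$ for some $k$ has $\|y_j\|\ge\epsilon$ for some $j$. Otherwise the system is *vulnerable* to the mode.

Equivalently, there is a $c>0$ such that every attack satisfies

$$
\sup_k\|z_k\|\le c\,\sup_k\|y_k\|. \tag{2}
$$

Indeed, if the mode is detectable and $t>\sup_k\|y_k\|$, scaling the attack by $\epsilon/t$ gives $\|z_k\|<(\delta/\epsilon)t$ for all $k$. Conversely, (2) gives Definition 1 with $\epsilon=1$ and $\delta=c+1$.

Different modes share $A,C,E$ and have their own matrices $B_q,D_q,F_q$.

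**Definition 2** (Identifiability [1]). Modes $p\ne q$ are *discernible* if there are $\delta,\epsilon>0$ with the following property: for any solution in mode $p$ and any solution in mode $q$, if $\|z^p_k\|\ge\delta$ or $\|z^q_k\|\ge\delta$ for some $k$, then $\|y^p_j-y^q_j\|\ge\epsilon$ for some $j$. A set of modes is *identifiable* if its modes are pairwise discernible.

## 3 Preliminaries

Let $\mathcal V$ be the maximal output-nulling subspace [12, Ch. 7], that is, the largest subspace for which some matrix $M$ satisfies

$$
(A+BM)\mathcal V\subset\mathcal V,\qquad (C+DM)\mathcal V=\{0\}. \tag{3}
$$

As in [1], a *friend* of $\mathcal V$ is a pair $(M,N)$ satisfying (3) and

$$
\operatorname{Im}N\subset\ker D,\qquad \operatorname{Im}(BN)=(B\ker D)\cap\mathcal V. \tag{4}
$$

Fix a friend and put $\mathcal U=\{u: Du=0,\ Bu\in\mathcal V\}$. By (4), $\operatorname{Im}N\subset\mathcal U$, and each $u\in\mathcal U$ has $Bu=BNw$ for some $w$. Hence

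$$
\mathcal U=\operatorname{Im}N+(\ker B\cap\ker D). \tag{5}
$$

Write $A_M=A+BM$, $C_M=C+DM$, $E_M=E+FM$ and $u_k=a_k-Mx_k$. Then (1) reads

$$
x_{k+1}=A_Mx_k+Bu_k,\qquad y_k=C_Mx_k+Du_k,\qquad z_k=E_Mx_k+Fu_k, \tag{6}
$$

and (3) shows that, whenever $x_k\in\mathcal V$,

$$
y_k=0\ \text{ and }\ x_{k+1}\in\mathcal V\quad\Longleftrightarrow\quad u_k\in\mathcal U. \tag{7}
$$

Our first lemma is the classical fact that finitely many zero outputs place the state in $\mathcal V$ (see [12, Ch. 7]). Let $\nu=n-\dim\mathcal V$.

**Lemma 1.** *If a solution of (1) has $y_k=\dots=y_{k+\nu-1}=0$, then $x_k\in\mathcal V$.*

*Proof.* Given in Appendix A. ∎

The second lemma converts the peak bound into a bound on sums.

**Lemma 2.** *Suppose that (2) holds for all attacks. Then, for every attack, each scalar component $\zeta$ of $z$ satisfies $\sum_k|\zeta_k|\le c\sum_k\|y_k\|$.*

*Proof.* Given in Appendix B. ∎

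## 4 Attack Detection

This section presents the characterization of vulnerability and its consequence for the detection time.

### 4.1 Characterization of Vulnerability

Let $\mathcal C$ be the controllable subspace of $(A,B)$. It contains every state produced by an attack, and each of its points can be reached from $0$ in $n$ steps. Both $\mathcal C$ and $\mathcal V$ are $A_M$-invariant, and hence so is $\mathcal V^*=\mathcal V\cap\mathcal C$. For the friend $(M,N)$, the three conditions of [1] are:

- **(i)** $\ker B\cap\ker D\not\subset\ker F$;
- **(ii)** $\begin{bmatrix}E_MA_M^{n-1}BN&\cdots&E_MBN&FN\end{bmatrix}\neq0$;
- **(iii)** $A_M|_{\mathcal V^*}$ has an eigenvalue $\lambda$ with $|\lambda|\ge1$ whose generalized eigenspace is not contained in $\ker E_M$.

Generalized eigenspaces are taken in the complexification $\mathcal V^*_{\mathbb C}$. Since $E_M$ is real, this agrees with the convention on real and imaginary parts in [1].

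Let $\mu_1,\dots,\mu_d$ be the eigenvalues of $A_M|_{\mathcal V^*}$ of modulus less than one, listed with algebraic multiplicity. They define a real polynomial

$$
\phi(s)=\prod_{i=1}^d(s-\mu_i)=\sum_{j=0}^d\phi_js^j,
$$

with $\phi=1$ if $d=0$. Note that $d+\nu\le n$.

**Theorem 1.** *For system (1) and any fixed friend $(M,N)$ of $\mathcal V$, the following statements are equivalent.*

- **(a)** *The attack mode is detectable.*
- **(b)** *None of (i), (ii), (iii) holds.*
- **(c)** *There are matrices $G_0,\dots,G_{d+\nu}$ such that every attack satisfies*

$$
\sum_{j=0}^{d}\phi_jz_{k+j}=\sum_{j=0}^{d+\nu}G_jy_{k+j},\qquad k\in\mathbb Z. \tag{8}
$$

*When they hold, every attack satisfies*

$$
\|z_k\|\le c_0\max_{j\le k+\nu}\|y_j\|,\qquad c_0=\frac{\sum_j\|G_j\|}{\prod_i(1-|\mu_i|)}. \tag{9}
$$

*Proof.* Given in Appendix C. ∎

Statement (a) does not involve the friend, so (b) holds either for all friends or for none. Consequently, **the system is vulnerable if and only if (i) holds, or (ii) holds for some friend, or (iii) holds for some friend.** This is exactly [1, Theorem 1].

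The proof also explains the three conditions. Conditions (i) and (ii) together say that an attack with zero residual can affect $z$. Condition (iii) provides an attack whose residual lasts for finitely many frames but whose impact does not decay, and delayed copies of that attack can be made to accumulate. When all three conditions fail, only the stable modes $\mu_i$ remain visible in $z$ while the residual is zero. The polynomial $\phi$ cancels these modes, which gives (8).

**Remark 1.** One friend suffices to decide vulnerability, so the search over feedback gains in [1, Section 4.2] can be omitted. This is implicit in the necessity argument of [1]; see [9, Remark 2] for an analogous observation.

### 4.2 Detection Time under Bounded Noise

Now add noise terms $B^ww_k$, $D^ww_k$ and $F^ww_k$ to the three equations in (1), with $\|w_k\|\le1$ and $x_0=0$. Suppose that all eigenvalues of $A$ have modulus less than one. The responses to the noise alone then obey bounds $\|y_k\|\le\bar y$ and $\|z_k\|\le\bar z$. Choose $\epsilon>\bar y$ and raise an alarm whenever $\|y_j\|\ge\epsilon$, so that noise alone never raises one.

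**Proposition 1.** *Under these assumptions, suppose that the mode is detectable. If $\|z_k\|>\bar z+c_0(\epsilon+\bar y)$, then an alarm is raised at some frame $j\le k+\nu$.*

*Proof.* Otherwise the part of $y_j$ due to the attack has norm at most $\epsilon+\bar y$ for all $j\le k+\nu$. By (9), the part of $z_k$ due to the attack has norm at most $c_0(\epsilon+\bar y)$. Adding the noise part contradicts the hypothesis. ∎

**Remark 2.** Proposition 1 adds a deadline to [1, Proposition 3]. For the unfiltered residual, it answers the question of detection time raised in [1, Remark 5]. The delay $\nu$ cannot be reduced for all systems of the form (1): the shift register $y_k=a_{k-n}$, $z_k=a_k$ has $\nu=n$ and needs all $n$ frames.

## 5 Attack Identification

Following [1], we run modes $p$ and $q$ in parallel, with residual $y^{pq}=y^p-y^q$ and with $z^{pq}$ formed by stacking $z^p$ and $z^q$. This gives a system of the form (1) with

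$$
\begin{aligned}
A_{pq}&=\operatorname{diag}(A,A), & C_{pq}&=[\,C\ \ {-C}\,], & E_{pq}&=\operatorname{diag}(E,E),\\
B_{pq}&=\operatorname{diag}(B_p,B_q), & D_{pq}&=[\,D_p\ \ {-D_q}\,], & F_{pq}&=\operatorname{diag}(F_p,F_q).
\end{aligned}
$$

(The matrix $C_{pq}$ is printed with the opposite sign in [1]; the sign above is the one that gives $y^p-y^q$.) Let $\mathcal V_{pq}$ be the maximal output-nulling subspace of this system. The argument for Theorem 1, with $\phi$ replaced by $1$, recovers [1, Theorem 2].

**Theorem 2.** *Fix any friend $(M,N)$ of $\mathcal V_{pq}$. The modes $p$ and $q$ are discernible if and only if*

$$
\ker B_{pq}\cap\ker D_{pq}\subset\ker F_{pq},\qquad F_{pq}N=0,\qquad (E_{pq}+F_{pq}M)\mathcal V_{pq}=\{0\}. \tag{10}
$$

*In that case there are matrices $H_0,\dots,H_n$ such that $z^{pq}_k=\sum_{j=0}^nH_jy^{pq}_{k+j}$ for every solution and every $k\ge0$.*

*Proof.* Given in Appendix D. ∎

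## 6 An Illustrative Example

Consider the scalar system

$$
x_{t+1}=\tfrac12x_t+ba_t,\qquad y_t=x_t-a_t,\qquad z_t=x_t,\qquad b\ne0.
$$

Here $\mathcal V^*=\mathbb R$, $M=1$, $\mathcal U=\{0\}$, $E_M=1$ and $A_M=\frac12+b$. By Theorem 1, the mode is detectable exactly when $|\frac12+b|<1$. For $b=\frac14$, relation (8) is $z_{t+1}-\frac34z_t=-\frac14y_t$, and $c_0=1$.

For $b=\frac12$, the eigenvalue lies on the unit circle. The attack with $a_0=1$ and $a_t=x_t$ for $t\ge1$ gives $y=(-1,0,0,\dots)$ and $z=(0,\frac12,\frac12,\dots)$. Adding its copies with delays $0,\dots,K-1$, as in the proof of Lemma 2, keeps $|y_t|\le1$ and gives $z_K=K/2$.

Finally, keep $b=\frac12$ and add a secure measurement of $x_t$ at even times. Lifting with $T=2$ gives the residual $(y_{2k},y_{2k+1},x_{2k})$, for which $\mathcal V$ and $\mathcal U$ are both $\{0\}$. The mode becomes detectable, and (8) reads $z_{2k}=x_{2k}$, $z_{2k+1}=x_{2k}-\frac12y_{2k}$.

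## 7 Conclusion

We have reproved the vulnerability theorem of [1] for all systems of the form (1), using a signed superposition in one direction and a stable parity relation in the other. For detectable modes, the parity relation bounds the detection delay by the codimension of the maximal output-nulling subspace. The same kernel inclusion proves the discernibility theorem of [1].

## References

[1] D. Sun, M. Cho, and I. Hwang. On attack detection and identification for the cyber-physical system using lifted system model. arXiv:2212.04396, 2022.

[2] F. Pasqualetti, F. Dörfler, and F. Bullo. Attack detection and identification in cyber-physical systems. *IEEE Transactions on Automatic Control*, 58(11):2715–2729, 2013.

[3] M. Naghnaeian, N. Hirzallah, and P. G. Voulgaris. Dual rate control for security in cyber-physical systems. arXiv:1504.07586, 2015.

[4] A. Teixeira, H. Sandberg, and K. H. Johansson. Strategic stealthy attacks: the output-to-output $\ell_2$-gain. In *IEEE Conference on Decision and Control*, 2015.

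[5] T. Sui, Y. Mo, D. Marelli, X. Sun, and M. Fu. The vulnerability of cyber-physical system under stealthy attacks. arXiv:2002.01557, 2020.

[6] M. L. J. Hautus. Strong detectability and observers. *Linear Algebra and its Applications*, 50:353–368, 1983.

[7] M. E. Valcher and J. C. Willems. Observer synthesis in the behavioral approach. *IEEE Transactions on Automatic Control*, 44(12):2297–2307, 1999.

[8] M. Di Loreto and D. Ébérard. On the existence of strong functional observer. arXiv:2502.03917, 2025.

[9] M. Darouach. Strong functional observability and strong functional detectability: Applications to functional observer design for systems with unknown inputs. arXiv:2611.27296, 2026.

[10] E. Y. Chow and A. S. Willsky. Analytical redundancy and the design of robust failure detection systems. *IEEE Transactions on Automatic Control*, 29(7):603–614, 1984.

[11] C. A. Desoer and M. Vidyasagar. *Feedback Systems: Input-Output Properties*. Academic Press, 1975.

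[12] H. L. Trentelman, A. A. Stoorvogel, and M. L. J. Hautus. *Control Theory for Linear Systems*. Springer, 2001.

## Appendix A

*Proof of Lemma 1.* Let $\mathcal V_j$ be the subspace of states from which some input makes the first $j$ residuals zero. Then $\mathbb R^n=\mathcal V_0\supset\mathcal V_1\supset\dots\supset\mathcal V$, so $\mathcal V_j=\mathcal V_{j+1}$ for some $j\le\nu$. For each vector $v$ of a basis of this subspace, choose $a$ with $Cv+Da=0$ and $Av+Ba\in\mathcal V_j$. Extending $v\mapsto a$ linearly gives a matrix with which $\mathcal V_j$ satisfies (3). By maximality, $\mathcal V_\nu\subset\mathcal V_j\subset\mathcal V$. ∎

## Appendix B

*Proof of Lemma 2.* Fix $K\ge0$ and superpose delayed copies of the given attack:

$$
\tilde a_k=\sum_{j=0}^K\operatorname{sign}(\zeta_j)\,a_{k-K+j}.
$$

This is again an attack. By linearity and time invariance, its outputs satisfy $\|\tilde y_k\|\le\sum_j\|y_j\|$ for all $k$, and $\tilde\zeta_K=\sum_{j=0}^K|\zeta_j|$. Apply (2) to $\tilde a$ and let $K\to\infty$. ∎

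## Appendix C

*Proof of Theorem 1.* By (5), conditions (i) and (ii) both fail if and only if

$$
Fu=0\quad\text{and}\quad E_MA_M^jBu=0\qquad\text{for all }u\in\mathcal U,\ 0\le j<n. \tag{11}
$$

**(a) ⇒ (b).** We use two output-nulling attacks of the kind used in [1].

Given $u\in\mathcal U$, take $u_0=u$ and $u_k=0$ for $k\ge1$ in (6). The residual is zero by (7), so (2) forces $z=(Fu,\,E_MBu,\,E_MA_MBu,\dots)$ to vanish. This proves (11).

Given $v\in\mathcal V^*$, steer the state from $0$ to $x_n=v$, and take $u_k=0$ for $k\ge n$. Then $y_k=0$ and $z_k=E_MA_M^{k-n}v$ for $k\ge n$. By Lemma 2, $E_MA_M^kv\to0$, and by linearity this holds for all $v\in\mathcal V^*_{\mathbb C}$.

Now let $|\lambda|\ge1$ and $\mathcal S_r=\mathcal V^*_{\mathbb C}\cap\ker(A_M-\lambda I)^r$, so that $\mathcal S_0=\{0\}$. Suppose that $E_M$ vanishes on $\mathcal S_r$, and let $v\in\mathcal S_{r+1}$. Since $A_M^kv-\lambda^kv\in\mathcal S_r$, we have $\lambda^kE_Mv=E_MA_M^kv\to0$, and so $E_Mv=0$. By induction, $E_M$ vanishes on every $\mathcal S_r$, and (iii) fails.

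**(b) ⇒ (c).** In $\mathcal V^*_{\mathbb C}$, the matrix $\phi(A_M)$ annihilates the generalized eigenspaces with $|\lambda|<1$. It maps the others into themselves, and $E_M$ annihilates those because (iii) fails. Hence

$$
E_M\,\phi(A_M)\,\mathcal V^*=\{0\}. \tag{12}
$$

On the finite-dimensional space of data $\xi=(x_0,a_0,\dots,a_{d+\nu})$ with $x_0\in\mathcal C$, system (1) defines two linear maps,

$$
Y\xi=(y_0,\dots,y_{d+\nu}),\qquad Z\xi=\sum_{j=0}^d\phi_jz_j.
$$

Suppose that $Y\xi=0$. Lemma 1 gives $x_0,\dots,x_{d+1}\in\mathcal V$. Thus $x_0\in\mathcal V^*$, and $u_0,\dots,u_d\in\mathcal U$ by (7). Since $d\le n$, equations (6) and (11) give $z_j=E_MA_M^jx_0$ for $0\le j\le d$. Therefore $Z\xi=E_M\phi(A_M)x_0=0$ by (12).

We have shown that $\ker Y\subset\ker Z$, so $Z=GY$ for some matrix $G=[\,G_0\ \cdots\ G_{d+\nu}\,]$. Every state produced by an attack lies in $\mathcal C$, so this identity applies to $\xi=(x_k,a_k,\dots,a_{k+d+\nu})$ for every $k\in\mathbb Z$. This is (8).

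**(c) ⇒ (a).** Let $\sigma$ be the forward shift, and let $|\mu|<1$. If a sequence $f$ vanishes for all sufficiently negative $k$ and $g=(\sigma-\mu)f$, then $f_k=\sum_{i\ge0}\mu^ig_{k-1-i}$. Hence

$$
\max_{j\le k}\|f_j\|\le\frac{1}{1-|\mu|}\,\max_{j\le k-1}\|g_j\|.
$$

The left side of (8) is $(\sigma-\mu_1)\cdots(\sigma-\mu_d)z$. Applying the inequality once for each factor, and bounding the right side of (8) at times up to $k-d$, gives (9). In particular, (2) holds. ∎

## Appendix D

*Proof of Theorem 2.* We use the notation of Section 3 for the augmented system and drop the index $pq$. By (5), condition (10) says that $F\mathcal U=\{0\}$ and $E_M\mathcal V=\{0\}$.

Suppose that the modes are discernible. By scaling, every solution with zero residual has $z=0$. By (7), this applies to any $x_0\in\mathcal V$ and $u_0\in\mathcal U$, with $u_k=0$ for $k\ge1$. Hence $E_Mx_0+Fu_0=0$ for all such $x_0$ and $u_0$, which is (10).

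Conversely, assume (10). The $n$-dimensional subspace $\{(x,x)\}$ satisfies (3) with zero feedback, so $\mathcal V$ has codimension at most $n$ in $\mathbb R^{2n}$. If $y_0=\dots=y_n=0$, then Lemma 1 and (7) give $x_0\in\mathcal V$ and $u_0\in\mathcal U$, and so $z_0=0$. This kernel inclusion on the space of all $(x_0,a_0,\dots,a_n)$ yields $z_0=\sum_{j=0}^nH_jy_j$. By time invariance the same identity holds at every $k\ge0$. The modes are therefore discernible, with $\epsilon=1$ and $\delta=1+\sum_j\|H_j\|$. ∎
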